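\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{nolistsep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Removing surplus centers from clustering algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation algorithms for $k$-means and $k$-median are often first designed to open more than $k$ centers.
A reduction of Li and Svensson removes a constant number of surplus centers at an arbitrarily small loss in the approximation ratio.
We show that $o(k)$ surplus centers can be removed, in every metric space, from any algorithm whose guarantee is relative to the standard linear programming relaxation.
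This is the exact threshold, since a surplus linear in $k$ strictly improves every such ratio greater than one.
For Euclidean $k$-means on $n$ weighted points, we also remove $n^{o(1)}$ surplus centers from an arbitrary approximation algorithm.
\end{abstract}

\section{Introduction}

Suppose we are given a set $P$ of clients with weights $w_x>0$ and a set $F$ of facilities in a common metric space, and put $n:=|P\cup F|$.
For a fixed integer $p\geq1$, we seek a set $Q\subseteq F$ of at most $k$ centers that minimizes
\[
\cost(Q):=\sum_{x\in P}w_x\,d(x,Q)^p .
\]
This is $k$-median when $p=1$ and $k$-means when $p=2$, and we denote the optimal value by $\OPT(k)$.
An algorithm is an \textbf{$\alpha$-approximation with surplus $g$} if it returns at most $k+g$ centers of cost at most $\alpha\OPT(k)$.
How large must $g$ be before the surplus allows a better ratio than can be achieved with $k$ centers?

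A large surplus certainly helps.
With a sufficiently large constant multiple of $k$ centers, the ratio can be brought arbitrarily close to $1$; see \cite{LV92,MMSW16} for bicriteria algorithms of this sort.
A small surplus arises for a different reason.
The strongest known techniques control the number of centers only in expectation, or only through a Lagrange multiplier, and refining them tends to leave a few centers too many.
These cannot simply be deleted, because deleting a single center may increase the cost by an unbounded factor.
The literature deals with them in two ways:
\begin{itemize}
\item[(a)] bring the surplus down to a constant and apply a general reduction, or
\item[(b)] bring the surplus down to $O(\log n)$ and design a second algorithm for the instances in which $\OPT(k)$ is sensitive to $k$.
\end{itemize}

The reduction in (a) is due to Li and Svensson \cite{LS16}.
It is closely related to the approximation scheme of Awasthi, Blum and Sheffet for stable instances \cite{ABS10}, and Byrka et al.\ extended it to all $p$ \cite{BGH26a}.
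It preserves the ratio up to $\eps$, but for $k$-median it takes time $n^{O(g/\eps)}$.
The recent rounding algorithms \cite{BGH26a,BGH26b} take this route, and much of \cite{BGH26a} is devoted to making the surplus constant.

Approach (b) was introduced in the $(2+\eps)$-approximation for $k$-median \cite{CGLSS25}.
It has since been used for $k$-means \cite{CCG26} and for $k$-median below ratio $2$ \cite{BCF26a,BCF26b}.
Here the final ratio is the worse of the ratios of two algorithms.
To our knowledge, no ratio-preserving method was known for a surplus such as $\sqrt k$, the typical fluctuation of a randomized rounding.

Most of these algorithms compare their cost with the standard linear programming relaxation, which we write as follows.
For $\nu\in\mathbb{R}_{\geq0}^F$, put $|\nu|:=\sum_i\nu_i$ and $D(x,\nu):=\sum_i\nu_i\,d(x,i)^p$.
A \textbf{fractional solution} is a vector $y\in\mathbb{R}_{\geq0}^F$ with $|y|\geq1$, and
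\begin{gather*}
c_y(x):=\min\big\{D(x,\nu):0\leq\nu\leq y,~|\nu|=1\big\},\\
\cost(y):=\sum_{x\in P}w_x\,c_y(x),\qquad \LP(k):=\min_{|y|=k}\cost(y).
\end{gather*}
We call an $\alpha$-approximation \textbf{LP-relative} if its cost is at most $\alpha\LP(k)$.

Our starting point is the number $a$ of centers that the relaxation can give up before its value grows by a factor of $1+\eps$.
A surplus smaller than $a$ is harmless, but $a$ may be tiny compared to $k$.
We show that all but $O(a)$ centers can be fixed in advance, and that all but $O(a)$ of the fixed centers can be hidden from the algorithm.
The algorithm then sees a budget of $O(a)$, and a sublinear surplus becomes affordable.
In outline:

\begin{center}
\fbox{\parbox{0.86\textwidth}{
\textbf{Sparsify-and-compress procedure.}
\begin{itemize}
\item[(i)] Find a near-optimal fractional solution of mass at most $k+1-a/2$ with only $O(a)$ fractional coordinates, and open its integral coordinates.
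\item[(ii)] Sample the clients so that only $O(a)$ of the open centers remain relevant.
\item[(iii)] Run the given algorithm on this small instance, and open its output as well.
\end{itemize}
}}
\end{center}

\textbf{Our contribution.}
We determine how much surplus an LP-relative algorithm needs in order to gain anything.
A surplus of $o(k)+o(\sqrt n)$ can be removed at an arbitrarily small loss (Theorem~\ref{thm.main}), whereas a surplus of $\Omega(k)$ always helps (Corollary~\ref{cor.threshold}).
The reduction never changes the metric, so it applies equally to Euclidean and general metrics.
For Euclidean $k$-means, a second reduction removes a surplus of $n^{o(1)}$ with no assumption on how the algorithm is analyzed (Theorem~\ref{thm.euclid}).

\textbf{Organization of this paper.}
Section~\ref{sec.summary} states the results.
The first reduction has three steps: sparsification (Section~\ref{sec.sparse}), compression (Section~\ref{sec.compress}) and the removal of a constant surplus (Section~\ref{sec.constant}).
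The Euclidean reduction is in Section~\ref{sec.euclid}.

\section{Summary of results}\label{sec.summary}

All algorithms run in polynomial time and may be randomized, with success probability at least $1/2$.
Weights and $p$th powers of distances are rational numbers written in binary, and $n$ counts distinct points.
An algorithm for a family of metric spaces must accept every choice of $P$, $w$, $F$ and $k$ in those spaces.

\subsection{Removing a sublinear surplus}

\begin{theorem}\label{thm.main}
For all $p$, $\alpha\geq1$ and $\eps>0$, there exists $\delta>0$ with the following property.
Suppose a family of metric spaces admits an LP-relative $\alpha$-approximation with surplus
\[
\delta\,(k+\sqrt n)+c
\]
for a fixed integer $c\geq0$.
Then it admits
\begin{itemize}
\item[(i)] an LP-relative $(\alpha+\eps)$-approximation with surplus $c+1$, and
\item[(ii)] an $(\alpha+\eps)$-approximation with no surplus.
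\end{itemize}
\end{theorem}

For example, consider any rounding algorithm of expected cost at most $\alpha\LP(k)$ whose number of centers has mean at most $k$ and standard deviation $o(k)$.
By Markov's and Chebyshev's inequalities, repeating it gives an LP-relative $(\alpha+\eps)$-approximation with surplus $o(k)$, so Theorem~\ref{thm.main} turns it into a true approximation algorithm.

The proof proceeds in three steps.

\textbf{Step 1: Sparsification.}
We make the number of fractional coordinates proportional to the unused budget.

\begin{theorem}\label{thm.sparse}
For all $p$ and $\eps\in(0,1/4]$, there are a constant $C$ and an algorithm that, on any instance with $\LP(k)>0$, finds an integer $a\geq1$ and a fractional solution $y'\in[0,1]^F$ such that
\[
|y'|\leq k+1-\frac a2,\qquad \cost(y')\leq(1+6\eps)\LP(k),\qquad \#\{i:0<y'_i<1\}\leq Ca.
\]
\end{theorem}

The proof is in Section~\ref{sec.sparse}.
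The closest earlier statement that we know is the preprocessing in \cite{BGH26a}, which makes all coordinates multiples of a constant.
It loses a factor of $2^p$ on clients that are served almost entirely nearby and slightly from far away.
We avoid this loss by sampling the missing mass of an almost open center together with the distant facility that replaces it, in the spirit of the stars in \cite{LS16}.

\textbf{Step 2: Compression.}
The integral coordinates of $y'$ may be far more numerous than $a$, and they would count towards the budget of the given algorithm.
In Section~\ref{sec.compress}, we use importance sampling to discard all but $O(a)$ of them.
The resulting instance has budget $O(a)$ and $O(a^2)$ points, and one call to the algorithm proves Theorem~\ref{thm.main}(i).

\textbf{Step 3: Removing a constant surplus.}
Part (ii) follows from part (i) by the known reduction \cite{ABS10,LS16,BGH26a}.
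For completeness, Section~\ref{sec.constant} gives a short proof in the generality that we need.

\subsection{When surplus centers help}

Fix a family of metric spaces.
For $\delta\geq0$, let $\alpha_\delta$ be the infimum of the ratios of LP-relative algorithms with surplus $\delta k+O(1)$.

\begin{corollary}\label{cor.threshold}
We have $\lim_{\delta\downarrow0}\alpha_\delta=\alpha_0$, while $\alpha_\delta\leq1+e^{-\delta}(\alpha_0-1)$ for every $\delta>0$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm.main}(i).
The second is a standard sampling argument (compare \cite{MMSW16}).
Let $y$ attain $\LP(k)$, and add to a given solution $Q$ another $\lceil\delta k\rceil$ facilities drawn independently from $y/k$.
For a client $x$, let $z(t)$ be the mass of $y$ on $\{i:d(x,i)^p\leq t\}$.
Since $e^{-\delta z}\leq e^{-\delta}+(1-e^{-\delta})(1-z)_+$, the expected cost of $x$ becomes at most
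\[
\int_0^{d(x,Q)^p}e^{-\delta z(t)}\,dt\leq e^{-\delta}d(x,Q)^p+(1-e^{-\delta})\,c_y(x).
\]
Now sum over the clients, and keep the best of several trials.
\end{proof}

The proofs remain valid if no limit is placed on running time, so the corollary also holds for integrality gaps.
In particular, the gap with $o(k)$ extra centers equals the gap with $O(1)$ extra centers.

\subsection{Arbitrary algorithms for Euclidean $k$-means}

In Euclidean $k$-means, the input is a set of $n$ weighted points in $\mathbb{Q}^d$, the dimension is arbitrary, $p=2$, and centers may be placed anywhere.
Here we can dispense with the relaxation.

\begin{theorem}\label{thm.euclid}
For all $\alpha\geq1$ and $\eps>0$, there exists $\delta>0$ with the following property.
If Euclidean $k$-means admits an $\alpha$-approximation with surplus $n^\delta+c$ for a fixed $c$, then it admits an $(\alpha+\eps)$-approximation with no surplus.
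\end{theorem}

We prove this in Section~\ref{sec.euclid}.
Thus the approximation threshold of Euclidean $k$-means, whatever its value, does not move when $n^{o(1)}$ extra centers are allowed.
We do not know whether a surplus of $o(k)$ can be removed from algorithms that are not LP-relative.
In both theorems $\delta$ is very small, and we have not tried to optimize it.

\section{Proof of Theorem~\ref{thm.sparse}}\label{sec.sparse}

In Sections~\ref{sec.sparse} and~\ref{sec.compress}, we put $L:=\LP(k)$, and the constants in $O(\cdot)$ depend only on $\eps$ and $p$.
We write $\one_i$ for the unit mass at $i$, and $y(B):=\sum_{i\in B}y_i$.
By Minkowski's inequality, $c_y^{1/p}$ is $1$-Lipschitz.

Fix a rational $\theta\in(0,1/8]$ with $\big(\frac{1+\theta}{1-\theta}\big)^p\leq1+\eps$.
Given $S\subseteq F$ and $s\in S$, define
\[
r_s:=d(s,S\setminus\{s\}),\qquad B_s:=\{i\in F:d(i,s)\leq\theta^2r_s\},\qquad B_s^+:=\{i\in F:d(i,s)<r_s/2\},
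\]
where $d(\cdot,\emptyset)=\infty$.
The sets $B_s^+$ are disjoint.
Let $P_s$ be the set of clients whose nearest center in $S$ is $s$, with ties broken arbitrarily.
We say that a point $x$ is \textbf{inner} for $s$ if $d(x,s)\leq\theta r_s$; in that case $s$ is its unique nearest center.
If $x$ is not inner for $s$, then $\theta^2r_s<\theta\,d(x,s)$, and so
\begin{equation}\label{eq.equiv}
d(x,i')^p\leq(1+\eps)\,d(x,i)^p\qquad\text{for all }i,i'\in B_s.
\end{equation}

Let $m$ be the least positive integer with $\LP(m)\leq(1+\eps)L$, let $y$ attain $\LP(m)$, and put
\[
a:=k+1-m,\qquad\lambda:=\eps L/a.
\]
The mass bound in the theorem reads $|y'|\leq m+a/2$.
If $m=1$, then the best single facility has cost $\LP(1)$ and we are done, so assume $m\geq2$.
We first compare $y$ with an integral reference solution.

\begin{lemma}\label{lem.reference}
There is an integer $C_1=O(1)$ for which one can find $S\subseteq F$ such that $\cost(S)=O(L)$ and the deficits $u_s:=(1-y(B_s))_+$ satisfy
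\[
\sum_{s\in S}u_s\leq C_1a,\qquad |y|-\sum_{s\in S}(1-u_s)\leq C_1a.
\]
\end{lemma}

\begin{proof}
The function $\LP$ is convex, and $\LP(k-a)>(1+\eps)L$.
Hence $\LP(t)\geq\lambda(k-t)$ for $1\leq t\leq k-a$.
For $t>k-a$ we have $\lambda(k-t)\leq L$.
Therefore every nonempty $Q\subseteq F$ satisfies
\begin{equation}\label{eq.slope}
\lambda(k-|Q|)\leq\cost(Q)+L.
\end{equation}

We use the following result \cite[Section~3]{BGH26a}, where $\rho:=(3^p+1)/2$.
Given a fractional solution $\bar y$, one can sample in polynomial time a set $S\subseteq F$ with $\E|S|\leq|\bar y|$ and $\E\,d(x,S)^p\leq\rho\,c_{\bar y}(x)$ for every client $x$.
Apply this to a solution attaining $\LP(k)$.
By Markov's inequality, with probability at least $1/(\rho+1+k)$,
\begin{equation}\label{eq.lagrange}
\cost(S)+\frac\lambda2|S|\leq(\rho+1)L+\frac\lambda2k.
\end{equation}
Repeat until this holds, and then delete centers one at a time for as long as the left-hand side does not increase.
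Together, \eqref{eq.slope} and \eqref{eq.lagrange} give $\cost(S)\leq(2\rho+3)L$, and then \eqref{eq.slope} gives $k-|S|\leq O(a)$.
Since $|y|\leq k$, it remains to bound $\sum_su_s$.
This sum vanishes if $|S|=1$, so assume $|S|\geq2$.

For $x\in P_s$, put $h(x):=d(x,s)^p+c_y(x)$.
Then
\begin{equation}\label{eq.h}
\sum_{x\in P}w_xh(x)=O(L),\qquad c_y(s)\leq2^ph(x)\quad\text{for }x\in P_s.
\end{equation}
Since $s$ was not deleted, $\lambda/2\leq\sum_{x\in P_s}w_x(d(x,s)+r_s)^p$.
Multiply by $u_s\leq1$ and use $u_s(\theta^2r_s)^p\leq c_y(s)$ together with \eqref{eq.h}.
This gives $\lambda u_s\leq O(1)\sum_{x\in P_s}w_xh(x)$, and so $\sum_su_s=O(L/\lambda)=O(a)$.
\end{proof}

We now construct $y'$.

\textbf{Choosing a scale.}
Let $\eta_0>0$ be a sufficiently small rational constant depending on $\eps$ and $p$, and put $\eta_{j+1}:=\eta_j^7$.
By Lemma~\ref{lem.reference}, there is a $j<8C_1$ such that the deficits lying in $(\eta_{j+1},\eta_j]$ sum to at most $a/8$.
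Put
\[
\eta:=\eta_j,\qquad\beta:=\eta^2,\qquad\gamma:=\eta^6.
\]
We display all dependence on $\eta$, so the constants in $O(\cdot)$ do not depend on $\eta_0$ in this section.

Define the excess $e_s:=y(B_s^+)-(1-u_s)\geq0$, and note that $\sum_se_s\leq C_1a$.
Call $s$ \textbf{good} if $|S|\geq2$, $u_s\leq\eta$ and $e_s\leq\eta$, and \textbf{bad} otherwise.
There are $O(a/\eta)$ bad centers.
For every good $s$ with $u_s>\eta^7$, add $u_s\one_s$ to $y$.
This makes its deficit zero, and it changes neither the excesses nor $|y|-\sum_s(1-u_s)$.
From now on, $y$, $u_s$ and $h$ refer to the modified solution.
Then Lemma~\ref{lem.reference} and \eqref{eq.h} still hold, and
\[
|y|\leq m+a/8,\qquad\cost(y)\leq(1+\eps)L,\qquad u_s\leq\eta\gamma\quad\text{for all good }s.
\]

For any point $x$, let $\nu_x$ attain $c_y(x)$; it takes the nearest mass first.
For good $s$, write $\nu_s=\nu_s^{\rm in}+\nu_s^{\rm out}$ for the parts inside and outside $B_s$.
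Their masses are $1-u_s$ and $u_s$.
The \textbf{loose} part of $y$ is
\[
\ell:=y-\sum_{s\text{ good}}\nu_s^{\rm in}\geq0.
\]
By Lemma~\ref{lem.reference} and the bound on the number of bad centers, $|\ell|=O(a/\eta)$.

\textbf{Forming packets.}
A packet $\pi$ has a location $i_\pi\in F$, a mass $y_\pi\in(0,\gamma]$, and a set of at most $K:=8C_1$ good centers, called its members.
There are two kinds.

For each $i\in F$, cut $[0,\ell_i]$ into intervals of length at most $\gamma$ whose endpoints include the numbers $\min\{\nu_s^{\rm out}(i),\ell_i\}$ for all good $s$.
Each interval gives a \textbf{real} packet at $i$ whose mass is its length.
Its members are the $s$ for which the interval lies in $[0,\nu_s^{\rm out}(i)]$.
If there are $J>K$ members, we instead create $\lceil J/K\rceil$ packets of that same mass and divide the members among them.
The additional copies have total mass at most $\sum_su_s/K\leq a/8$.

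The remainder $(\nu_s^{\rm out}-\ell)_+$ is supported on the sets $B_t$ with $t\neq s$ good.
We cut it into \textbf{virtual} packets whose only member is $s$.
There are polynomially many packets, their total mass is $O(a/\eta)$, and
\begin{equation}\label{eq.packets}
\sum_{\pi\ni s}y_\pi\one_{i_\pi}=\nu_s^{\rm out}\qquad\text{for every good }s.
\end{equation}

\textbf{Sampling.}
Select each packet independently with probability $y_\pi/\gamma$.
For good $s$, let $A_s\in\{0,1\}$ indicate that $s$ is a member of some selected packet, and independently draw a representative $\sigma_s\in B_s$ from $\nu_s^{\rm in}/(1-u_s)$.
Put
\[
y'':=\sum_{s\text{ good}}(1-\gamma A_s)\one_{\sigma_s}+\gamma\sum_{\pi\text{ real, selected}}\one_{i_\pi},
\qquad
y':=y''+\sum_{s\text{ bad}}\beta_s\one_s .
\]
Here $\beta_s:=\beta$ if $y''$ has mass at least $1-\beta$ within distance $2R_s$ of $s$, where $R_s^p:=2c_y(s)/\beta$, and $\beta_s:=1$ otherwise.
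In either case, $y'$ has mass at least $1$ within distance $2R_s$ of each bad center $s$.

The next two lemmas handle the points that are not inner and the points that are.
We prove them after the theorem.

\begin{lemma}\label{lem.outer}
Suppose $x$ is not inner for any good center, and let $0\leq\nu\leq y$ with $|\nu|\leq1$.
Then there is a random vector $0\leq\nu'\leq y''$ such that
\[
\E\,D(x,\nu')\leq(1+\eps)D(x,\nu),\qquad\E\,(|\nu|-|\nu'|)^2\leq2\gamma.
\]
If $\nu$ is supported within distance $R$ of $x$, then $\nu'$ is supported within distance $2R$ of $x$.
\end{lemma}

\begin{lemma}\label{lem.inner}
If $x$ is inner for a good center $s$, then $\E\,c_{y'}(x)\leq(1+\eps)^2c_y(x)+O(\eta)\,d(x,s)^p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.sparse}]
We begin with the mass.
For good $s$, \eqref{eq.packets} and $u_s\leq\eta\gamma$ give
\[
\gamma\,\E A_s\geq\gamma(1-e^{-u_s/\gamma})\geq(1-\eta)u_s.
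\]
The real packets have total mass at most $|\ell|+a/8$, and so
\[
\E|y''|\leq|y|+a/8+\eta C_1a\leq m+a/4+O(\eta a).
\]
Changing whether one packet is selected changes $|y''|$ by at most $\gamma(K+1)$.
The Efron--Stein inequality therefore gives
\[
\operatorname{Var}|y''|\leq\sum_\pi\frac{y_\pi}{\gamma}\,\gamma^2(K+1)^2=O(\eta^5a).
\]
Next, a bad center $s$ is not inner for any good center.
The part of $\nu_s$ within distance $R_s$ of $s$ has mass at least $1-\beta/2$.
Applying Lemma~\ref{lem.outer} to this part gives
\[
\mathbb P(\beta_s=1)\leq\frac{2\gamma}{(\beta/2)^2}=8\eta^2.
\]
Hence $\E\sum_{s\text{ bad}}\beta_s=O(\eta a)$.
By Chebyshev's and Markov's inequalities, $|y'|\leq m+a/2$ with probability $1-O(\eta)$.

Every coordinate of $y'$ in $(0,1)$ is a bad center, the location of a selected packet, or the representative of one of its members.
The expected number of selected packets is $O(a/\eta^7)$.
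So with probability at least $1-\eta$, there are $O(a/\eta^8)$ such coordinates.

We turn to the cost.
Let $x\in P_s$ be a client that is not inner for any good center.
We claim that $y'$ always has mass at least $1$ within a deterministic distance $R$ of $x$, where $R^p=O(h(x)/\eta^2)$.
If $s$ is bad, take $R=d(x,s)+2R_s$ and use \eqref{eq.h}.
If $s$ is good, let $t\in S$ be at distance $r_s$ from $s$, so that $r_t\leq r_s$.
Then $y'$ has mass at least $1-\gamma$ at $\sigma_s$, and at least $\gamma$ at $\sigma_t$ or $t$, according as $t$ is good or bad.
We may therefore take $R=d(x,s)+2r_s\leq3d(x,s)/\theta$.
This proves the claim.

Apply Lemma~\ref{lem.outer} to $\nu_x$.
If $|\nu'|>1$, scale it down, and if $|\nu'|<1$, complete it with unused mass within distance $R$.
This gives
\[
\E\,c_{y'}(x)\leq(1+\eps)c_y(x)+\sqrt{2\gamma}\,R^p\leq(1+\eps)c_y(x)+O(\eta)\,h(x).
\]
Combining with Lemma~\ref{lem.inner} and \eqref{eq.h}, we get
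\[
\E\cost(y')\leq(1+\eps)^3L+O(\eta)L\leq(1+5\eps)L.
\]
Thus $\cost(y')\leq(1+6\eps)L$ with probability at least $\eps/3$.

For small $\eta_0$, the three bounds hold simultaneously with probability at least $\eps/6$.
They can be checked, so we may repeat the experiment.
Finally, $\eta$ is bounded below in terms of $\eps$ and $p$, and truncating the coordinates of $y'$ at $1$ does not change its cost.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.outer}]
Write $\nu=\nu^\ell+\sum_{t\text{ good}}\nu^t$ with $\nu^\ell:=\min\{\nu,\ell\}$ and $0\leq\nu^t\leq\nu_t^{\rm in}$.
For a real packet $\pi$, let $\phi_\pi\in[0,1]$ be $\nu^\ell(i_\pi)$ divided by the total mass of the real packets at $i_\pi$.
Put
\[
\nu':=(1-\gamma)\sum_{t\text{ good}}|\nu^t|\,\one_{\sigma_t}+\gamma\sum_{\pi\text{ real, selected}}\phi_\pi\one_{i_\pi}\leq y''.
\]
The second term has expectation $\nu^\ell$ and is supported where $\nu^\ell$ is.
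Its mass has variance at most $\gamma\sum_\pi\phi_\pi^2y_\pi\leq\gamma$.
The mass of the first term is deterministic and within $\gamma$ of $|\nu|-|\nu^\ell|$.
Hence $\E(|\nu|-|\nu'|)^2\leq\gamma+\gamma^2$.
The claims about cost and support follow by applying \eqref{eq.equiv} to the first term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.inner}]
We serve $x$ with mass $1-\gamma A_s$ from $\sigma_s$.
If $A_s=1$, we pick a selected packet $\pi\ni s$.
When $\pi$ is real, we take the remaining mass $\gamma$ from $i_\pi$.
When $\pi$ is virtual, we have $i_\pi\in B_t$ for a good $t\neq s$, and we take it from $\sigma_t$.
Since $x$ is not inner for $t$, \eqref{eq.equiv} and \eqref{eq.packets} give
\begin{equation}\label{eq.inner}
\E\,c_{y'}(x)\leq\frac{D(x,\nu_s^{\rm in})}{1-u_s}+(1+\eps)D(x,\nu_s^{\rm out})\leq(1+\eps)D(x,\nu_s).
\end{equation}

It remains to compare $\nu_s$ with $\nu_x$.
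Every facility in $B_s$ is strictly closer to $x$ than every facility outside $B_s^+$, because $\theta+\theta^2<1/2-\theta$.
So both $\nu_x$ and $\nu_s$ put mass at least $1-u_s$ on $B_s^+$, whereas $y(B_s^+)=1-u_s+e_s$.
It follows that $\mu:=(\nu_s-\nu_x)_+$ and $\mu':=(\nu_x-\nu_s)_+$ have a common mass $\tau\leq u_s+e_s\leq2\eta$.
The optimality of $\nu_s$ gives $D(s,\mu)\leq D(s,\mu')$.
Applying Minkowski's inequality twice,
\[
D(x,\mu)^{1/p}\leq D(x,\mu')^{1/p}+2\tau^{1/p}d(x,s).
\]
Thus $D(x,\mu)\leq(1+\eps)D(x,\mu')+O(\eta)\,d(x,s)^p$.
Adding the common part of $\nu_s$ and $\nu_x$ yields
\[
D(x,\nu_s)\leq(1+\eps)c_y(x)+O(\eta)\,d(x,s)^p,
\]
and we conclude by \eqref{eq.inner}.
\end{proof}

\section{Compression}\label{sec.compress}

We use importance sampling in a form familiar from the construction of coresets \cite{LS10,FL11}.

\begin{lemma}\label{lem.sample}
Let $X$ be a weighted set, let $g\geq0$ be a function on $X$ with $G:=\sum_xw_xg(x)>0$, and let $\xi\in(0,1)$.
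Let $\mathcal F$ be a finite family of nonnegative functions.
Suppose each $f\in\mathcal F$ has a number $\tau_f>0$ with
\[
f\leq\tau_f\,g,\qquad\sum_xw_xf(x)\leq\tau_f.
\]
Draw $N:=\lceil3G\xi^{-2}\ln(20|\mathcal F|)\rceil$ independent points with probabilities $w_xg(x)/G$, and give each the weight $G/(Ng(x))$.
With probability at least $0.9$, the weighted sum of every $f\in\mathcal F$ over the sample is within $\xi\tau_f$ of its weighted sum over $X$.
\end{lemma}

\begin{proof}
The variable $Gf(x)/g(x)$ is an unbiased estimate, lies in $[0,G\tau_f]$, and has variance at most $G\tau_f^2$.
By Bernstein's inequality, the failure probability for one $f$ is at most $2e^{-N\xi^2/(3G)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(i)]
We may assume $\eps\leq1/4$.
If $L=0$, then the clients form a set of at most $k$ facilities, and we open them.
Otherwise, take $a$ and $y'$ from Theorem~\ref{thm.sparse}, and put
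\[
S_0:=\{i:y'_i=1\},\qquad F':=\{i:0<y'_i<1\}.
\]
If $F'$ is empty, we return $S_0$.
Let $\mathcal F$ consist of $c_{y'}$ and the functions $d(\cdot,S_0\cup T)^p$, for all $T\subseteq F'$ with $S_0\cup T\neq\emptyset$.
Then $\ln|\mathcal F|=O(a)$.
Split the clients into
\[
P_0:=\{x\in P:\theta\,d(x,S_0)\leq d(x,F')\},\qquad P_1:=P\setminus P_0.
\]
We sample the two parts separately.

On $P_0$, every $f\in\mathcal F$ is bounded by $d(\cdot,S_0)^p\leq\theta^{-p}c_{y'}$.
Lemma~\ref{lem.sample} therefore applies with $g=d(\cdot,S_0)^p/L$, $G=O(1)$ and $\tau_f=O(L)$, and it uses $O(a)$ samples.
(If $G=0$, no samples are needed.)

For $x\in P_1$, let $i(x)$ be a nearest facility in $F'$, so that $d(x,i(x))^p\leq c_{y'}(x)$.
Let $W_i$ be the total weight of the clients in $P_1$ with $i(x)=i$, and put $\Phi_f:=\sum_{x\in P}w_xf(x)$.
Since $f^{1/p}$ is $1$-Lipschitz,
\[
f(x)\leq2^p\big(d(x,i(x))^p+f(i(x))\big),\qquad W_i\,f(i)\leq2^p\big(\cost(y')+\Phi_f\big).
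\]
So Lemma~\ref{lem.sample} applies on $P_1$ with
\[
g(x)=\frac{d(x,i(x))^p}{L}+\frac1{W_{i(x)}},\qquad G=O(a),\qquad\tau_f=O(L+\Phi_f),
\]
and it uses $O(a^2)$ samples.
Taking $\xi$ to be a small enough constant, the combined sample weights $\tilde w$ satisfy
\begin{equation}\label{eq.coreset}
\Big|\sum_x\tilde w_xf(x)-\Phi_f\Big|\leq\eps(L+\Phi_f)\qquad\text{for all }f\in\mathcal F
\end{equation}
with probability at least $0.8$.

Let $S_1\subseteq S_0$ contain a nearest member of $S_0$ for each sample from $P_0$ and for each facility in $F'$ (with $S_1=\emptyset$ if $S_0=\emptyset$).
Then $|S_1|=O(a)$.
The samples from $P_1$ need no centers of their own, because every $x\in P_1$ satisfies
\begin{equation}\label{eq.backup}
d(x,S_1)\leq2d(x,i(x))+d(x,S_0)\leq(1+2\theta)\,d(x,S_0).
\end{equation}

The compressed instance has facilities $S_1\cup F'$ and budget $k':=|S_1|+\lceil y'(F')\rceil$.
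Its clients are the samples, together with a client of weight $5\alpha L/d_{\min}^p$ at each point of $S_1$, where $d_{\min}$ is the least distance between distinct facilities.
(We may assume that $\alpha$ is rational.)
It has $n'=O(a^2)$ points, so $k'+\sqrt{n'}\leq C_2a$ for a constant $C_2$.
We choose $\delta:=1/(2C_2)$.

Restrict $y'$ to $S_1\cup F'$.
The added clients then cost nothing.
Each sample can take from its nearest point in $S_1$ all the mass that it took from $S_0$.
By \eqref{eq.backup} and the choice of $S_1$, this increases its cost by a factor of at most $1+\eps$.
By \eqref{eq.coreset}, the relaxation of the compressed instance has value at most
\[
(1+\eps)\big((1+\eps)(1+6\eps)+\eps\big)L\leq(1+14\eps)L.
\]
The given algorithm therefore returns a set $Q$ of at most $k'+\lfloor a/2\rfloor+c$ facilities, with compressed cost at most $\alpha(1+14\eps)L<5\alpha L$.
The added clients force $S_1\subseteq Q$.
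We return $S_0\cup Q$, and
\[
|S_0\cup Q|\leq|S_0|+\lceil y'(F')\rceil+\lfloor a/2\rfloor+c=\big\lceil|y'|\big\rceil+\lfloor a/2\rfloor+c\leq k+1+c.
\]
Finally, \eqref{eq.coreset} gives $(1-\eps)\cost(S_0\cup Q)\leq\alpha(1+14\eps)L+\eps L$.
Rescaling $\eps$ and repeating a constant number of times completes the proof.
\end{proof}

\section{Removing a constant surplus}\label{sec.constant}

The argument in this section follows the ideas of \cite{ABS10,LS16}.

\begin{proof}[Proof of Theorem~\ref{thm.main}(ii)]
We may assume $\OPT(k)>0$.
Put $k_0:=\max\{1,k-c-1\}$, and fix $\zeta>0$ with $(1+\zeta)^{c+1}\leq1+\eps$.
Let $k^*$ be the largest integer in $(k_0,k]$ with $\OPT(k^*-1)>(1+\zeta)\OPT(k^*)$, or $k^*:=k_0$ if there is none.
Then $\OPT(k^*)\leq(1+\eps)\OPT(k)$.
We try every value of $k^*$ and keep the best solution found with at most $k$ centers.
If $k^*=k_0$, it suffices to take the best single facility or to apply part (i) with budget $k-c-1$.

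Otherwise, let $O$ be optimal for $k^*$, with clusters $P_o$ and separations $r_o:=d(o,O\setminus\{o\})$.
Let $S'$ be the output of part (i) for $k^*$.
Call $o\in O$ matched if $d(o,S')\leq\theta^2r_o/2$.
If $o$ is unmatched, then $r_o\leq2\theta^{-2}(d(x,o)+d(x,S'))$ for every $x$, and so
\[
\zeta\OPT(k^*)\leq\sum_{x\in P_o}w_x\big(d(x,o)+r_o\big)^p\leq O(1)\sum_{x\in P_o}w_x\big(d(x,O)^p+d(x,S')^p\big).
\]
Summing over $o$ shows that only a constant number of centers are unmatched.

Form $S$ from $O$ by replacing each matched center with its nearest point in $S'$.
If $s,s'\in S$ correspond to distinct $o,o'\in O$, then $d(s,s')\geq(1-\theta^2)d(o,o')$.
Hence $|S|=k^*$, $r_s\geq r_o/2$ and $o\in B_s$.
Since $S$ differs from $S'$ in a constant number of centers, we can find it by enumeration.

For each $s\in S$, open the facility $\sigma_s\in B_s$ that minimizes the total cost of the clients that are inner for $s$.
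Such a client is within $(\theta+\theta^2)r_s$ of the corresponding $o$, and at least $(1-\theta-\theta^2)r_s$ from every other member of $O$.
So these clients belong to $P_o$, and together they pay no more at $\sigma_s$ than at $o$.
By \eqref{eq.equiv}, every other client in $P_o$ pays at most $1+\eps$ times as much at $\sigma_s$ as at $o$.
The total cost is at most $(1+\eps)\OPT(k^*)$, and rescaling $\eps$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm.euclid}}\label{sec.euclid}

Without the relaxation, we must preserve a near-optimal integral solution that we do not know.
We will start from a constant-factor solution $S$ and find a small set $U\subseteq S$ such that some near-optimal solution retains all of $S\setminus U$.

Assume that $k<n$ and that $\eps$ is rational and smaller than an absolute constant, and write $\OPT:=\OPT(k)>0$.
In this section, $O(\cdot)$ hides absolute constants, $O_\eps(\cdot)$ hides constants depending on $\eps$, and $\log$ is to base $2$.
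If a weighted set $A$ has centroid $\mu_A$ and $V(A):=\sum_{x\in A}w_x\|x-\mu_A\|^2$, then
\begin{equation}\label{eq.centroid}
\sum_{x\in A}w_x\|x-t\|^2=V(A)+w(A)\|\mu_A-t\|^2.
\end{equation}
Put $q:=\lceil\eps^{-2}\rceil$.
By a \textbf{$q$-mean} of a set, we mean the average of $q$ of its points, with repetition allowed.
Averaging $q$ independent samples shows \cite{IKI94} that $A$ has a $q$-mean $\mu$ with
\begin{equation}\label{eq.inaba}
w(A)\|\mu-\mu_A\|^2\leq\eps^2V(A).
\end{equation}

Use a constant-factor approximation \cite{KMN04} to obtain a Voronoi partition of $P$ into $k$ nonempty clusters, with ties broken by a fixed order.
Their centroids are distinct and form a set $S$.
Write $P_s$ for the cluster with centroid $s$, and $s(x)$ for the centroid of the cluster containing $x$.
Then $V:=\sum_sV(P_s)=O(\OPT)$.
Let $F$ be the set of $q$-means of $P\cup S$, which has polynomial size, and define
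\[
\mathcal Q_b:=\{Q\subseteq F:1\leq|Q|\leq k,~|S\setminus Q|\leq b\}.
\]
Each member also has $|Q\setminus S|\leq b$, so $\log|\mathcal Q_b|=O_\eps(b\log n)$.

The first lemma is a quantitative relative of the structure theorems for stable instances in \cite{ABS10,CS17}.

\begin{lemma}\label{lem.close}
There is an integer $C_3=O_\eps(1)$ such that, for some integer $0\leq a<k$ and some $Q\subseteq F$,
\[
|Q|\leq k-a,\qquad|S\setminus Q|\leq C_3(a+1),\qquad\cost(Q)\leq(1+O(\eps))\OPT.
\]
\end{lemma}

Its proof is deferred to the end of the section.
The algorithm tries every $a$, so we take $a$ to be the value in the lemma and put $b:=2C_3(a+1)$.

For $U\subseteq S$, define
\[
f_Q^U(x):=\begin{cases}d(x,Q)^2&\text{if }s(x)\in U,\\ \min\{d(x,Q)^2,\|x-s(x)\|^2\}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem.euclid sample}
Given $U\subseteq S$ and $b'\geq1$, one can sample a weighted multiset of $O_\eps((1+|U|)\,b'\log n)$ points of $P$ with the following property.
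With probability at least $0.9$, for every $Q\in\mathcal Q_{b'}$, the weighted sums of $f^U_Q$ over the sample and over $P$ differ by at most $\eps\cost(Q)$.
\end{lemma}

\begin{proof}
For $x\in P_s$, we have $d(x,Q)^2\leq2\|x-s\|^2+2d(s,Q)^2$ and $w(P_s)\,d(s,Q)^2\leq2V+2\cost(Q)$.
Also $V=O(\cost(Q))$, since $|Q|\leq k$.
Hence
\[
f_Q^U(x)\leq O(\cost(Q))\left(\frac{\|x-s(x)\|^2}{V}+\frac{\one\{s(x)\in U\}}{w(P_{s(x)})}\right).
\]
The expression in parentheses has weighted sum $1+|U|$, so Lemma~\ref{lem.sample} applies.
\end{proof}

Let $U_0:=\{s\in S:V(P_s)>\eps^2V/b\}$, which has at most $b/\eps^2$ members.
Let $Z$, with weights $\tilde w$, be the sample for $U_0$ and $b$.
We work with the surrogate objective
\[
\Psi(Q):=\sum_{z\in Z}\tilde w_zf_Q^{U_0}(z)+\sum_{s\in S\setminus U_0}w(P_s)\,d(s,Q)^2,
\]
and we claim that
\begin{equation}\label{eq.surrogate}
\Psi(Q)=(1\pm O(\eps))\cost(Q)\qquad\text{for all }Q\in\mathcal Q_b.
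\end{equation}
Indeed, Lemma~\ref{lem.euclid sample} lets us replace the sum over $Z$ by the sum over $P$.
Each cluster with $s\in U_0\cup Q$ then contributes exactly its true cost.
There are at most $b$ other clusters, and they satisfy $\sum V(P_s)\leq\eps^2V$.
They contribute at most $\eps^2V$ to the first sum.
By Minkowski's inequality, the square root of their contribution to the second sum is within $\eps\sqrt V$ of the square root of their true cost.
This proves \eqref{eq.surrogate}.

We regard $\Psi$ as the clustering cost of weighted \textbf{items}: the samples $z\in Z$, some of which have a cap on their cost, and the centers $s\in S\setminus U_0$ with weights $w(P_s)$.
The main step is the following exchange lemma, also proved below.

\begin{lemma}\label{lem.exchange}
In polynomial time, one can find $U\subseteq S$ with $|U|\leq(b\log n)^{O_\eps(1)}$ such that, whenever \eqref{eq.surrogate} holds, some $Q^*\in\mathcal Q_b$ satisfies
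\[
S\setminus U\subseteq Q^*,\qquad|Q^*|\leq k-a/2,\qquad\Psi(Q^*)\leq(1+O(\eps))\OPT.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.euclid}]
First suppose that $a<16\sqrt{\log n}+4c$.
Every item served by a center in $Q^*\setminus S$ lies in $Z\cup U$.
By \eqref{eq.centroid} and \eqref{eq.inaba}, we can replace these centers with $q$-means of $Z\cup U$ while increasing $\Psi$ by a factor of at most $1+\eps^2$.
The result is in $\mathcal Q_b$, so it has cost $(1+O(\eps))\OPT$ by \eqref{eq.surrogate}.
It is obtained from $S$ by deleting at most $b$ members of $U$ and inserting at most $b$ such $q$-means.
There are $(b\log n)^{O_\eps(b)}=n^{o(1)}$ possibilities, and we try them all.

Now suppose that $a\geq16\sqrt{\log n}+4c$.
Put $S_0:=S\setminus U$, and note that $|U|\geq a/2$.
Let $Z'$ be a sample from Lemma~\ref{lem.euclid sample} for $U$ and $b'=|U|$.
If $S_0\subseteq Q\subseteq F$ and $1\leq|Q|\leq k$, then $Q\in\mathcal Q_{|U|}$ and $f_Q^U=d(\cdot,Q)^2$.
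So $Z'$ preserves the cost of every such $Q$ up to a factor of $1\pm\eps$.

Let $S_1\subseteq S_0$ contain a nearest member of $S_0$ for each point of $Z'$ (with $S_1=\emptyset$ if $S_0=\emptyset$).
Form an instance from $Z'$ by adding a point of weight at least $3\alpha V/d_{\min}^2$ at each member of $S_1$, where $d_{\min}$ is the least distance between distinct points of $F$.
Give it the budget
\[
k':=|S_1|+|U|-\lceil a/2\rceil.
\]
The set $S_1\cup(Q^*\setminus S_0)$ is feasible for this instance, and its cost equals that of $Q^*$ on $Z'$, which is at most $(1+O(\eps))\OPT$.

The instance has $n'\leq(b\log n)^{O_\eps(1)}\leq a^{C_4}$ points, for some $C_4=O_\eps(1)$.
We choose $\delta:=1/(2C_4)$, so that the surplus of the given algorithm is at most $\sqrt a+c\leq a/2$.
Run the algorithm, and replace each of its centers by the best point of $F$ for the corresponding cluster.
By \eqref{eq.inaba}, the resulting set $Q'\subseteq F$ has cost at most $\alpha(1+O(\eps))\OPT\leq2\alpha V$ on the new instance.
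This forces $S_1\subseteq Q'$, and hence $|S_0\cup Q'|\leq|S_0|+|U|=k$.
Since $Z'$ preserves the cost of $S_0\cup Q'$, we have $\cost(S_0\cup Q')\leq\alpha(1+O(\eps))\OPT$.
It remains to rescale $\eps$ and repeat a constant number of times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.close}]
Start from an optimal partition into $k$ nonempty clusters, and repeatedly merge the pair with the least increase in cost,
\[
\Delta(A,B):=\frac{w(A)w(B)}{w(A)+w(B)}\|\mu_A-\mu_B\|^2.
\]
The successive increases are nondecreasing, by the Lance--Williams identity \cite{LW67}
\[
\Delta(A\cup B,C)=\frac{w(A\cup C)\Delta(A,C)+w(B\cup C)\Delta(B,C)-w(C)\Delta(A,B)}{w(A\cup B\cup C)}.
\]
Let $a$ be the largest number of merges whose total increase is at most $\eps\OPT$.
If $a=k-1$, then a suitable $q$-mean of $P$ proves the lemma.
Otherwise, every remaining pair has $\Delta\geq\lambda:=\eps\OPT/(a+1)$.

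Denote the remaining clusters by $A_o$, indexed by their centroids $o$, and write $o(x)$ for the centroid of the cluster containing $x$.
With $\varrho_o:=\sqrt{\lambda/w(A_o)}$, we have $\|o-o'\|\geq\max\{\varrho_o,\varrho_{o'}\}$ for $o\neq o'$.
So the balls $H_o$ with center $o$ and radius $\varrho_o/4$ are disjoint.

Say that $x$ is misplaced for $o$ if exactly one of $o(x)=o$ and $s(x)\in H_o$ holds.
In that case $\|o(x)-s(x)\|\geq\varrho_o/4$.
Each $x$ is misplaced for at most two centroids, and $\sum_xw_x\|o(x)-s(x)\|^2=O(\OPT)$.
Hence the number $t$ of centroids $o$ with misplaced weight greater than $\eps w(A_o)$ satisfies $t\eps\lambda/16=O(\OPT)$, that is, $t=O_\eps(a+1)$.

Each of the other $k-a-t$ balls contains a member of $S$, so at most $a+t$ of them contain more than one.
Thus at least $k-2a-2t$ centroids $o$ have a unique $s\in S\cap H_o$, and $w(A_o\triangle P_s)\leq\eps w(A_o)$.
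For such a pair, put $I:=A_o\cap P_s$.
Since $o$ and $s$ are centroids,
\[
w(I)(o-s)=\sum_{x\in A_o\setminus I}w_x(x-o)-\sum_{x\in P_s\setminus I}w_x(x-s).
\]
Cauchy--Schwarz and $w(I)\geq w(A_o)/2$ then give
\[
w(A_o)\|o-s\|^2\leq4\eps\big(V(A_o)+V(P_s)\big).
\]
Let $Q$ use $s$ for each such cluster, and a $q$-mean satisfying \eqref{eq.inaba} for each other cluster.
Then $|S\setminus Q|\leq2a+2t$, and the cost bound follows from \eqref{eq.centroid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.exchange}]
We build sets $U_0\subseteq U_1\subseteq\cdots\subseteq U_h=:U$, where $h:=4C_3+1$.
Given $U_j$, let $\Pi_j$ be the set of items in $Z\cup(U_j\setminus U_0)$.
A \textbf{type} is a triple $(\mu,W,r)$ in which
\begin{itemize}
\item $\mu$ is a $q$-mean of $\Pi_j$,
\item $W=i\eps\omega$, where $\omega$ is the weight of an item in $\Pi_j$ and $0\leq i\leq|\Pi_j|/\eps$ is an integer, and
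\item $r\in\{1,\ldots,b\}$.
\end{itemize}
Start with $U_{j+1}:=U_j$, and do the following $b+|Z|$ times for each type.
Among all $t'\in F$ and all $r$-element subsets $R'$ of the current $S\setminus U_{j+1}$, minimize
\begin{equation}\label{eq.type}
W\|\mu-t'\|^2+\sum_{s\in R'}w(P_s)\|s-t'\|^2.
\end{equation}
Record the minimizer $(t',R')$ as a \textbf{spare} of this type, and add $R'$ to $U_{j+1}$.
The step is skipped if fewer than $r$ centers remain.
For fixed $t'$, the best $R'$ is found by sorting, so this takes polynomial time.
Since $|U_{j+1}|$ is bounded by a fixed polynomial in $|U_j|$, $|Z|$ and $b$, the set $U$ has the claimed size.

Let $Q$ be the set from Lemma~\ref{lem.close}.
Begin with $R:=S\setminus Q$ and $T:=Q\setminus S$.
For each $s\in S\setminus Q$, choose a nearest point of $Q$, and if that point lies in $S$, add it to both $R$ and $T$.
Then $Q$ is the disjoint union of $S\setminus R$ and $T$, we have $|R|\leq b$ and $|T|\leq|R|-a$, and every member of $R$ has a nearest point of $Q$ in $T$.
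Fix an assignment of the items that attains $\Psi(Q)$.
In it, the items in $S\setminus R$ serve themselves, those in $R$ are assigned to $T$, and each item in $Z$ either pays its cap or is assigned to a point of $Q$.
Call a center in $S\setminus R$ \textbf{protected} if an item in $Z$ is assigned to it.
There are at most $|Z|$ protected centers.

By the pigeonhole principle, there is a $j<h$ such that
\begin{equation}\label{eq.level}
|R\cap(U_{j+1}\setminus U_j)|\leq\lfloor b/h\rfloor\leq a/2.
\end{equation}
For $t\in T$, let $X_t$ be the set of items in $\Pi_j$ assigned to $t$, and let $R_t$ be the set of items in $R\setminus U_{j+1}$ assigned to $t$.
Whenever $R_t\neq\emptyset$, we will exchange $(t,R_t)$ for a spare.
The relevant cost is
\[
J(t',R'):=V(X_t)+w(X_t)\|\mu_{X_t}-t'\|^2+\sum_{s\in R'}w(P_s)\|s-t'\|^2,
\]
where $X_t$ carries the item weights, and its terms vanish if it is empty.

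Choose a type as follows.
Take $r:=|R_t|$, take $\mu$ to satisfy \eqref{eq.inaba} for $X_t$, and take $W\in[(1-\eps)w(X_t),w(X_t)]$, using for $\omega$ the largest weight in $X_t$.
If $X_t$ is empty, take $W=0$ and any $\mu$.
Let $\tilde J(t',R')$ be $V(X_t)$ plus the quantity \eqref{eq.type}.
By \eqref{eq.inaba},
\[
w(X_t)\,\Big|\|\mu-t'\|^2-\|\mu_{X_t}-t'\|^2\Big|\leq\eps^2V(X_t)+2\eps\sqrt{V(X_t)\,w(X_t)}\,\|\mu_{X_t}-t'\|\leq2\eps J(t',R'),
\]
and so $\tilde J=(1\pm3\eps)J$ everywhere.
Since $R_t$ avoids the final set $U_{j+1}$, the pair $(t,R_t)$ was a candidate in every step for this type.
Hence the type has $b+|Z|$ spares, and each satisfies $\tilde J(t',R')\leq\tilde J(t,R_t)$.
Consequently,
\begin{equation}\label{eq.spare}
J(t',R')\leq(1+O(\eps))\,J(t,R_t).
\end{equation}
The sets $R'$ of all spares are pairwise disjoint, so at most $|Z|$ of them contain a protected center.
As $|T|\leq b$, we can choose distinct spares $(t',R'_t)$ for the different $t$, none containing a protected center.
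When $R_t=\emptyset$, put $(t',R'_t):=(t,\emptyset)$.

Finally, define
\[
R^*:=(R\cap U_j)\cup\bigcup_{t\in T}R'_t\subseteq U,\qquad Q^*:=(S\setminus R^*)\cup\{t':t\in T\}.
\]
By \eqref{eq.level}, we have $|R|-a/2\leq|R^*|\leq|R|$.
Hence $|Q^*|\leq k-|R^*|+|T|\leq k-a/2$ and $Q^*\in\mathcal Q_b$.
Assign the items in $X_t\cup R'_t$ to $t'$.
Every other item in $S$ belongs to $Q^*$ and costs nothing.
Every other item in $Z$ keeps its cap or its protected center.
By \eqref{eq.centroid}, \eqref{eq.spare} and \eqref{eq.surrogate},
\[
\Psi(Q^*)\leq(1+O(\eps))\Psi(Q)\leq(1+O(\eps))\OPT.\qedhere
\]
\end{proof}

\begin{thebibliography}{MMSW16}

\bibitem[ABS10]{ABS10}
P.~Awasthi, A.~Blum, and O.~Sheffet.
Stability yields a PTAS for $k$-median and $k$-means clustering.
In \emph{FOCS}, 2010.

\bibitem[BCF$^+$26a]{BCF26a}
R.-D.~Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte, M.~R.~Pittu, M.~Stouras, O.~Svensson, and L.~Vogl.
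A better-than-2 approximation for $k$-median, Part I: The power of general bids.
arXiv:2610.18144, 2026.

\bibitem[BCF$^+$26b]{BCF26b}
R.-D.~Buhai, V.~Cohen-Addad, H.~Fleischmann, A.~Gupta, A.~Jub\'es Monforte, M.~R.~Pittu, M.~Stouras, O.~Svensson, and L.~Vogl.
A better-than-2 approximation for $k$-median, Part II: Stable instances.
arXiv:2610.17172, 2026.

\bibitem[BGH$^+$26a]{BGH26a}
J.~Byrka, Y.~Guo, Y.~Hu, S.~Li, C.~Wan, and Z.~Wang.
$k$-Clustering via iterative randomized rounding.
arXiv:2604.06046, 2026.

\bibitem[BGH$^+$26b]{BGH26b}
J.~Byrka, Y.~Guo, Y.~S.~Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan, and Z.~Wang.
Iterative randomized rounding for $k$-median in general and Euclidean metrics.
arXiv:2610.31229, 2026.

\bibitem[CCG$^+$26]{CCG26}
M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, and E.~van Wijland.
An improved greedy approximation for (metric) $k$-means.
arXiv:2605.29165, 2026.

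\bibitem[CGL$^+$25]{CGLSS25}
V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, and O.~Svensson.
A $(2+\varepsilon)$-approximation algorithm for metric $k$-median.
In \emph{STOC}, 2025.

\bibitem[CS17]{CS17}
V.~Cohen-Addad and C.~Schwiegelshohn.
On the local structure of stable clustering instances.
In \emph{FOCS}, 2017.

\bibitem[FL11]{FL11}
D.~Feldman and M.~Langberg.
A unified framework for approximating and clustering data.
In \emph{STOC}, 2011.

\bibitem[IKI94]{IKI94}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{SoCG}, 1994.

\bibitem[KMN$^+$04]{KMN04}
T.~Kanungo, D.~M.~Mount, N.~S.~Netanyahu, C.~D.~Piatko, R.~Silverman, and A.~Y.~Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Computational Geometry}, 28:89--112, 2004.

\bibitem[LS10]{LS10}
M.~Langberg and L.~J.~Schulman.
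Universal $\varepsilon$-approximators for integrals.
In \emph{SODA}, 2010.

\bibitem[LS16]{LS16}
S.~Li and O.~Svensson.
Approximating $k$-median via pseudo-approximation.
\emph{SIAM Journal on Computing}, 45(2):530--547, 2016.

\bibitem[LV92]{LV92}
J.-H.~Lin and J.~S.~Vitter.
Approximation algorithms for geometric median problems.
\emph{Information Processing Letters}, 44(5):245--249, 1992.

\bibitem[LW67]{LW67}
G.~N.~Lance and W.~T.~Williams.
A general theory of classificatory sorting strategies: 1.~Hierarchical systems.
\emph{The Computer Journal}, 9(4):373--380, 1967.

\bibitem[MMSW16]{MMSW16}
K.~Makarychev, Y.~Makarychev, M.~Sviridenko, and J.~Ward.
A bi-criteria approximation algorithm for $k$-means.
In \emph{APPROX/RANDOM}, 2016.

\end{thebibliography}

\end{document}
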